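# Noisy Beliefs, Market Selection, and the Lifespan of the Wisdom of Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a repeated prediction market in which $n$ myopic, price-taking traders receive fresh, independent, unbiased estimates of the probability of each event. The average estimate becomes exact as $n$ grows. The long-run price does not, because betting concentrates wealth. We determine the loss when the estimation errors are bounded and their scale $\sigma$ is small. If traders are equally well informed and have relative risk aversion $\eta\ge1$, or Kelly fraction $1/\eta$, a large market is in the long run only as accurate as a poll of $2\eta-1$ traders. Starting from equal wealth, the loss begins at the sharp time $T=2\eta^2\sigma^{-2}\log n$. If also $\sigma(\log n)^4\to0$, the ranked wealth shares at time $\lambda T$, for $\lambda>1$, converge to the Poisson–Dirichlet law with parameters $(\lambda^{-1/2},2\eta-2)$. We also find the accuracy that a small redistribution restores. For traders who differ in precision and in (bounded) risk aversion, we find the long-run error and the survival threshold to within $O(\sqrt\sigma)$, uniformly in $n$.

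## Introduction

The usual case for prediction markets combines two arguments. The first is the wisdom of crowds: the price averages many opinions, so independent errors cancel. The second is market selection: wealth moves between traders as bets are settled, so influence over the price has to be earned.

Whether the two arguments are compatible is less clear. Errors cancel only if influence is widely spread, and repeated betting concentrates influence even among traders of equal skill. The basic question is therefore how much of a crowd's information remains in the price once the market has chosen its own weights.

Kets, Pennock, Sethi, and Shah (2014) studied traders with fixed beliefs about a fixed probability. They found, largely by simulation, that cautious betting keeps several beliefs alive and improves the price. They closed by proposing a more realistic model, in which every period brings a new probability and every trader draws a new noisy estimate of it. They also asked how wealth and prices depend on the number of traders, the quality of their beliefs, and their strategies. We answer these questions for that model, with bounded, independent, unbiased errors of small scale $\sigma$, and with risk aversion that is bounded and at least that of a Kelly bettor.

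We show that a large market of equally informed traders with risk aversion $\eta$ has, in the long run, the mean squared error of a poll of $2\eta-1$ of them (Theorem 1). A large market of half-Kelly bettors is thus worth three opinions. The same theorem covers mixed populations, where survival is decided, outside a narrow band, by a trader's error variance divided by $2\eta_i-1$.

We then describe how a market of identical traders with equal initial wealth loses its accuracy. Let $T=2\eta^2\sigma^{-2}\log n$, and let $n\to\infty$ and $\sigma\to0$. At time $t$ of order $T$, the mean squared error of the price relative to that of one trader is asymptotically

$$\frac{\big(1-\sqrt{T/t}\,\big)_+}{2\eta-1}.$$

We prove this in cumulative form with no relation between $n$ and $\sigma$ (Theorem 2). If $\sigma(\log n)^4\to0$, it also holds at each date $\lambda T$ with $\lambda\ne1$, and for $\lambda>1$ the ranked wealth shares have a two-parameter Poisson–Dirichlet limit (Theorem 4). One parameter records the age of the market and the other records risk aversion. Squaring the size of the crowd only doubles the time for which it stays wise. By contrast, redistributing a fraction $n^{-\gamma}$ of wealth each period multiplies the long-run error of a large market by $\gamma/(1+\gamma)$, to leading order in $\sigma$ (Theorem 3).

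Our work continues the literature on market selection (Blume and Easley 1992; 2006; Sandroni 2000). Bottazzi and Giachini (2019) derive survival conditions for two fractional Kelly traders with fixed beliefs. Dindo and Massari (2020) show that when traders mix their beliefs with prices, the price can be more accurate than every trader. Our results measure how far such a price remains from what the crowd knows. Yan (2010) shows that fluctuations in wealth can stop independent biases from cancelling. Bouchaud and Farmer (2023) find that inequality spoils aggregation in a large economy with log utility and self-referential beliefs; see Toda (2026) on their quantitative claims. These papers anticipate our mechanism. To our knowledge, the accuracy law, the transition, and the wealth law for risk-averse traders are new.

For fixed $n$ and common $\eta$, the small-noise limit of our market is a stochastic replicator process (Fudenberg and Harris 1992). Hofbauer and Imhof (2009) give an averaging principle and Dirichlet invariant laws for such processes, and the constant $2\eta-1$ can be read from their law once the limit is identified. Theorem 1 uses their averaging idea, but applies to the discrete market, with unequal risk aversion, uniformly in $n$. Theorems 2 and 4 concern times at which the invariant law has not been reached. For $\eta=1$ the limit is the random energy model (Derrida 1981), whose freezing transition and Poisson–Dirichlet weights are classical (Ruelle 1987). For $\eta>1$ the rich trade against their own effect on the price, and this interaction changes the limit law. Related stationary laws for rank-based diffusions appear in Chatterjee and Pal (2010) and Tsai (2018).

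## Preliminaries

There are $n\ge2$ traders. Trader $i$ ends period $t$ with wealth $w_i^t$, where $w_i^0>0$ and $\sum_iw_i^0=1$. Fix constants $\delta\in(0,1/2)$ and $K\ge1$.

In period $t$, a probability $P^t\in[\delta,1-\delta]$ is drawn from a fixed distribution, independently of the past. The outcome $X^t\in\{0,1\}$ equals 1 with probability $P^t$. Trader $i$ believes this probability to be

$$p_i^t=P^t+\sigma\sqrt{P^t(1-P^t)}\;\xi_i^t .$$

The errors $\xi_i^t$ are independent across traders and periods, and independent of the probabilities and outcomes. They satisfy $|\xi_i^t|\le K$ and have mean zero and variance $s_i\in[1/K,K]$.

A *betting strategy* $d_i(p,q)$ gives the net number of contracts bought per unit of wealth at belief $p$ and price $q$. We make two assumptions.

1. $d_i$ is continuous and has the sign of $p-q$.
2. For some $\eta_i\in[1,K]$ and all $p,q\in[\delta/2,1-\delta/2]$,
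$$\left|d_i(p,q)-\frac{p-q}{\eta_i\,q(1-q)}\right|\le K(p-q)^2 .$$

We call $\eta_i$ the trader's *risk aversion*. A $c$-Kelly trader with $0<c\le1$ has $d=c(p-q)/(q(1-q))$, so $\eta=1/c$. A myopic trader with constant relative risk aversion (CRRA) $\eta\ge1$ has
$$d=\frac{\chi-1}{1-q+q\chi},\qquad \chi=\left(\frac{p(1-q)}{q(1-p)}\right)^{1/\eta}.$$
Both satisfy the assumptions for a suitable $K$.

The price $q^t$ is any solution of $\sum_iw_i^{t-1}d_i(p_i^t,q)=0$, selected measurably before the outcome is revealed. By the first assumption, a solution exists and every solution lies between the extreme beliefs. Wealth then becomes
$$w_i^t=w_i^{t-1}(1+z_i^t),\qquad z_i^t=d_i(p_i^t,q^t)(X^t-q^t),$$
and its total remains 1. Except in Proposition 2, we take $0<\sigma\le\sigma_0$ for a small constant $\sigma_0(K,\delta)\le1/2$. Beliefs then lie in $[\delta/2,1-\delta/2]$, and $|z_i^t|\le1/2$.

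We measure the *error* of the price by
$$m^t=\frac{(q^t-P^t)^2}{\sigma^2P^t(1-P^t)},\qquad \bar m^t=\frac1t\sum_{r=1}^tm^r .$$
On this scale trader $i$ has expected error $s_i$. If all $s_i=1$, the average belief of $N$ traders has expected error $1/N$.

The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $K$ and $\delta$, unless stated otherwise. They never depend on $n$, $\sigma$, $t$, or wealth.

## Theoretical Results

We begin with a single period, and turn next to the long run. We then study how a market of identical traders loses its accuracy.

### One Period of Trade

Define the *influence* of trader $i$ and the *concentration* of the market by
$$v_i=\frac{w_i/\eta_i}{\sum_jw_j/\eta_j},\qquad H=\sum_is_iv_i^2 .$$
Note that $v_i\le Kw_i$. We write $v^t$ and $H^t$ for the values at $w^t$, and put $k_i=2\eta_i-1$.

**Proposition 1.** *In a period that begins with wealth $w$, we have $m=O(1)$ and $z_i=O(\sigma)$. Conditionally on the past,*
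$$\mathbb E[m]=H+O(\sigma),\tag{1}$$
$$\mathbb E[z_iz_j]=\frac{\sigma^2}{\eta_i\eta_j}\big(s_i\mathbf 1_{i=j}-s_iv_i-s_jv_j+H\big)+O(\sigma^3),\tag{2}$$
$$\mathbb E[\log(1+z_i)]=\frac{\sigma^2}{2\eta_i^2}\big(k_iH-(k_i-1)s_iv_i-s_i\big)+O(\sigma^3).\tag{3}$$

*Proof.* Let $\omega=\sqrt{P(1-P)}$ and $e=\sum_jv_j\xi_j$. All beliefs, and hence the price, equal $P+O(\sigma)$. Market clearing and the second assumption give
$$q=\sum_jv_jp_j+O(\sigma^2)=P+\sigma\omega e+O(\sigma^2).$$
Thus $m=e^2+O(\sigma)$, which yields (1), and
$$d_i=\frac{\sigma(\xi_i-e)}{\eta_i\omega}+O(\sigma^2).$$
Given $P$ and the beliefs, $X-q$ has mean $-\sigma\omega e+O(\sigma^2)$ and second moment $\omega^2+O(\sigma^2)$. Since $\mathbb E[\xi_ie]=s_iv_i$ and $\mathbb E[e^2]=H$, we obtain (2) and
$$\mathbb E[z_i]=\sigma^2(H-s_iv_i)/\eta_i+O(\sigma^3).$$
Now (3) follows from $\log(1+z)=z-z^2/2+O(|z|^3)$. □

Equation (3) says that a trader with negligible influence breaks even when $H\approx s_i/k_i$. Against a more accurate price, her gains from mispricing do not cover the cost of betting on her own noise.

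### Survival and Long-Run Accuracy

Call $\beta_i=s_i/(2\eta_i-1)$ the *index* of trader $i$, and put $a_i=s_i-\beta_i\ge0$. Let $v^*$ minimize
$$\Phi(v)=\sum_i\Big(\beta_iv_i+\tfrac12a_iv_i^2\Big)$$
over probability vectors, and set $M=\min_i(\beta_i+a_iv_i^*)$. First-order optimality gives, for every probability vector $v$,
$$\Phi(v)-\Phi(v^*)\ge\tfrac12\sum_ia_i(v_i-v_i^*)^2.\tag{4}$$
In particular, $M$ does not depend on the choice of minimizer. If all $\eta_i>1$, the optimality conditions identify $M$ as the unique solution of
$$\sum_i\frac{(M-\beta_i)_+}{s_i-\beta_i}=1.\tag{5}$$

**Theorem 1.** *For every $n$, every positive initial wealth vector, and every $\sigma\le\sigma_0$, the following hold almost surely.*

1. *Every limit point of $\bar m^t$ is within $C\sqrt\sigma$ of $M$.*
2. *If $\beta_i>M+C\sqrt\sigma$, then $w_i^t\to0$ exponentially fast.*
3. *If $\beta_i<M-C\sqrt\sigma$, then $\liminf_t\frac1t\sum_{r<t}w_i^r>0$.*

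*When all $s_i=1$ and all $\eta_i=\eta$,*
$$M=\frac1{2\eta-1}+\frac1n\cdot\frac{2\eta-2}{2\eta-1}.$$

*Proof.* Let $\bar v^t$ and $\bar H^t$ be averages over the dates $0,\dots,t-1$. Put $g^t=\nabla\Phi(\bar v^t)$, so that $g_i^t=\beta_i+a_i\bar v_i^t$. Apply the strong law for bounded martingale differences to (1) and (3). Almost surely, for all large $t$ and all $i$, we have $\bar m^t=\bar H^t+O(\sigma)$ and
$$\frac{2\eta_i^2}{\sigma^2k_i}\cdot\frac{\log w_i^t}{t}=\bar H^t-g_i^t+O(\sigma).\tag{6}$$

The left side is nonpositive, so $\min_ig_i^t\ge\bar H^t-C\sigma$. Its average with weights $v_i^t$ tends to zero, because $\sum_iv_i^t|\log w_i^t|\le K\log n$. Hence $v^t\cdot g^t\le\bar H^t+C\sigma$ for large $t$. Together these give
$$\bar H^t=\min_ig_i^t+O(\sigma),\qquad v^t\cdot g^t\le v^*\cdot g^t+C\sigma.\tag{7}$$

The update $\bar v^{t+1}=\bar v^t+(v^t-\bar v^t)/(t+1)$ is therefore an approximate step of the method of Frank and Wolfe (1956). Let $\varepsilon_t=\Phi(\bar v^t)-\Phi(v^*)$. Convexity gives $(v^*-\bar v^t)\cdot g^t\le-\varepsilon_t$. Expanding the quadratic $\Phi$ and using (7), we get
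$$(t+1)\varepsilon_{t+1}\le t\varepsilon_t+C\sigma+\frac C{t+1}.$$
Thus $\limsup_t\varepsilon_t\le C\sigma$. By (4), for large $t$ we have $\max_ia_i|\bar v_i^t-v_i^*|\le C\sqrt\sigma$. So $\min_ig_i^t=M+O(\sqrt\sigma)$, and (7) proves part 1.

Part 2 follows from (6) and $g_i^t\ge\beta_i$. Under the hypothesis of part 3, the inequality $a_i\bar v_i^t\ge\bar H^t-\beta_i-C\sigma$ keeps $\bar v_i^t$ away from zero, and $w_i\ge v_i/K$. For identical traders we may take $v_i^*=1/n$, which gives the last formula. □

Equation (5) shows what an accurate market requires. Suppose all $s_i=1$ and all $\eta_i>1$. Then $M\le1$, and each term in (5) is at most $M$. So $M\le1/N$ requires at least $N$ traders with $2\eta_i-1>N$. Conversely, $2N$ traders with $2\eta_i-1\ge2N$ suffice.

Small noise is needed for the exact constant, but not for the existence of a floor under the error. The next statement covers fractional Kelly and CRRA betting.

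**Proposition 2.** *Let $\sigma>0$ be any value for which beliefs stay in $[\delta/2,1-\delta/2]$. Suppose that on this range $|p-q|/K\le|d_i(p,q)|\le K|p-q|$, and that no trader stakes all her wealth. Then $\liminf_t\bar m^t\ge1/C$ almost surely, for every $n$.*

*Proof.* We have $-1<z_i\le K$, so $\log(1+z_i)\le z_i-z_i^2/(2+2K)$. Given the past, $P$, and the beliefs, the mean of this bound is at most
$$d_i(P-q)-2c_0d_i^2\le\frac{(P-q)^2}{4c_0}-c_0d_i^2,$$
where $c_0=\delta(1-\delta)/(4+4K)$. Also $K^2d_i^2\ge\frac12(p_i-P)^2-(P-q)^2$. The strong law now gives
$$t^{-1}\log w_i^t\le\sigma^2(C\bar m^t-1/C)+o(1)$$
for all $i$. At every date some trader has $w_i^t\ge1/n$, and the claim follows. □

### The Onset of Inaccuracy

From now on the traders are *identical*: $s_i=1$, $w_i^0=1/n$, and $\eta_i=\eta$ for a fixed $\eta\ge1$. Then $v=w$ and $H=|w|^2$, where $|\cdot|$ is the Euclidean norm. Put
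$$\kappa=\eta-1,\quad\theta=2\kappa,\quad k=\theta+1,\quad h=\sigma^2/\eta^2,\quad L=\log n,\quad T=2L/h.$$

For $y\in\mathbb R^n$, let $Z(y)=\sum_ie^{y_i}$ and $w_i(y)=e^{y_i}/Z(y)$. We regard functions of wealth as functions of $y$, and write $y_i^t=\log w_i^t$. Define
$$\mathcal A=\tfrac12\Delta-\kappa\,w\cdot\nabla,\qquad \|G\|=\max_{1\le j\le3}\ \sup_y\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}G(y)|.$$

We have $\partial_jw_i=w_i(\mathbf 1_{i=j}-w_j)$. By induction, the absolute values of the $j$th partial derivatives of a monomial of degree $N$ in $w$ sum to at most $2^jN(N+1)\cdots(N+j-1)$ times that monomial. We call this the *monomial bound*. It does not involve $n$.

**Proposition 3.** *Let $G$ be smooth and unchanged when a constant is added to all coordinates. Then $|G(y^{t+1})-G(y^t)|\le C\sigma\|G\|$, and conditionally on the past,*
$$\mathbb E[G(y^{t+1})-G(y^t)]=h\,\mathcal AG(y^t)+O(\sigma h\|G\|).$$

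*Proof.* By Proposition 1, the increments of the coordinates are $O(\sigma)$. Up to errors $O(\sigma h)$, they have means $h(-\kappa w_i+(kH-1)/2)$ and second moments $h(\mathbf 1_{i=j}-w_i-w_j+H)$. Expand $G$ to second order, with remainder $O(\sigma^3\|G\|)$. Invariance gives $\sum_i\partial_iG=0$ and $\sum_i\partial_i\partial_jG=0$, which remove all terms other than $h\mathcal AG$. □

We apply this to
$$G_a=\log\sum_iw_i^a=\log Z(ay)-a\log Z(y),\qquad 0<a\le1.$$
This function lies in $[0,(1-a)L]$ and is nonincreasing in $a$. Since $\nabla\log Z=w$, the monomial bound gives $\|G_a\|\le C$. With $\pi_i=w_i^ae^{-G_a}$, differentiation yields
$$2\mathcal AG_a=a(a-1+kH)-D_a,\qquad D_a=a^2|\pi|^2+\theta a\,\pi\cdot w.\tag{8}$$
Because $\pi$ is a probability vector with entries at most $e^{-G_a}$,
$$0\le D_a\le ke^{-G_a}.\tag{9}$$

**Theorem 2.** *Let the traders be identical, and let $n\to\infty$ and $\sigma\to0$ in any manner. For each fixed $\lambda>0$,*
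$$\frac1T\sum_{t\le\lambda T}m^t\ \longrightarrow\ \frac{(\sqrt\lambda-1)_+^2}{2\eta-1}\quad\text{in probability.}$$

*Proof.* The sum is nondecreasing in $\lambda$, so we may assume $\lambda\ge1$. Define
$$U(u)=\frac kT\sum_{t<\lfloor uT\rfloor}H^t,\qquad V_a(u)=\frac1T\sum_{t<\lfloor uT\rfloor}D_a(y^t).$$
By (1), and since $m^t$ is bounded and $T\to\infty$, it suffices to show that $U(\lambda)\to(\sqrt\lambda-1)^2$.

Fix $a$. Sum Proposition 3 over time, use (8), and divide by $L=hT/2$. Before division, the martingale term has variance $O(\lambda\sigma^2T)=O(\lambda L)$. Doob's inequality therefore gives
$$\frac{G_a(y^{\lfloor uT\rfloor})}{L}=(1-a)(1-au)+aU(u)-V_a(u)+o(1).\tag{10}$$
Here and in the rest of the proof, $o(1)$ tends to zero in probability, uniformly in $u\le\lambda$.

For the lower bound, fix $u\in[1,\lambda]$ and take $a=u^{-1/2}$. Since $G_a\ge0$ and $V_a\ge0$, equation (10) gives
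$$U(u)\ge(\sqrt u-1)_+^2-o(1).\tag{11}$$
This is trivial for $u\le1$. It holds uniformly on $[0,\lambda]$, because $U$ is nondecreasing and $(\sqrt u-1)_+^2$ is continuous.

For the upper bound, fix $a<\lambda^{-1/2}$ and put $b=(1-a\sqrt\lambda)^2>0$. The expression $(1-a)(1-au)+a(\sqrt u-1)_+^2$ equals $(1-a\sqrt u)^2$ for $u\ge1$, and is at least $(1-a)^2$ for $u\le1$. So by (10) and (11), with probability tending to one,
$$G_a(y^{\lfloor uT\rfloor})/L\ge 2b/3-V_a(u)\quad\text{for all }u\le\lambda.$$
As long as $V_a\le b/3$, inequality (9) bounds the next increment of $V_a$ by $kn^{-b/3}/T$. For large $n$, induction over periods gives $V_a(\lambda)\le k\lambda n^{-b/3}$. Thus $V_a(\lambda)=o(1)$.

Now take $a<a'<\lambda^{-1/2}$. Substituting (10) into $G_a\ge G_{a'}$ at $u=\lambda$, and dividing by $a'-a$, we find
$$U(\lambda)\le1+\lambda-(a+a')\lambda+o(1).$$
Letting $a$ and $a'$ approach $\lambda^{-1/2}$ completes the proof. □

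### Redistribution

Suppose that after each settlement the operator collects a fraction $n^{-\gamma}$ of every balance and shares the proceeds equally. Redistribution is known to prevent condensation in random growth models (Bouchaud and Mézard 2000). Here we can compute its effect on the price.

**Theorem 3.** *Let the traders be identical, and fix $\gamma>0$ and $\sigma\le\sigma_0$. For all sufficiently large $n$, almost surely, every limit point of $\bar m^t$ in the market with redistribution is within $C(1+\gamma)\sigma$ of*
$$\frac{\gamma}{1+\gamma}\cdot\frac1{2\eta-1}.$$

*Proof.* Let $a_0=1/(1+\gamma)$, so that each trader receives $n^{-1/a_0}$. Let $J$ be the change in $G_a$ caused by one transfer. The concave function $\sum_iw_i^a$ is largest at equal wealth, so $J\ge0$. Subadditivity of $x^a$ and the bound $\sum_iw_i^a\ge1$ give $J\le n^{1-a/a_0}$. After a transfer we have $e^{G_a}\ge n^{1-a/a_0}$, so (9) gives $D_a\le kn^{a/a_0-1}$.

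Proposition 3 still describes the trading step, and $G_a$ is bounded. With bars denoting time averages, the strong law and (8) give, for large $t$,
$$a(a-1+k\bar H^t)=\bar D_a^t-2\bar J^t/h+O(\sigma).$$
For $a=a_0(1-\sigma)$ and large $n$, the right side is at most $C\sigma$. For $a=\min\{1,a_0(1+\sigma)\}$ and large $n$, it is at least $-C\sigma$. Hence $k\bar H^t=1-a_0+O(\sigma/a_0)$. Finally, $\bar m^t=\bar H^t+O(\sigma)$ for large $t$ by (1). □

### The Distribution of Wealth

We return to the market without redistribution. For positive integers $\nu=(\nu_1,\dots,\nu_j)$ with sum $N$, let
$$F_\nu(w)=\sum_{i_1,\dots,i_j\text{ distinct}}w_{i_1}^{\nu_1}\cdots w_{i_j}^{\nu_j}.$$
For $0<\alpha<1$ and $\theta\ge0$, the *Poisson–Dirichlet law* $\mathrm{PD}(\alpha,\theta)$ of Pitman and Yor (1997) is a distribution on decreasing sequences with sum 1. It is characterized by its moments $\Pi(\nu)=\mathbb E F_\nu$. These are symmetric in $\nu$ and satisfy $\Pi(1)=1$ and
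$$\Pi(\nu+e_l)=\frac{\nu_l-\alpha}{N+\theta}\,\Pi(\nu),\qquad \Pi(\nu,1)=\frac{\theta+j\alpha}{N+\theta}\,\Pi(\nu),\tag{12}$$
where $e_l$ is the $l$th unit vector. Convergence of all these moments implies coordinatewise convergence in distribution of the ranked weights (Pitman 2006, Chapters 2 and 3). Since the limit has sum 1, the convergence also holds in $\ell^1$.

Fix $\lambda>0$, and let $t=\lfloor\lambda T\rfloor$ and $\tau=ht=2\lambda L+O(h)$. In this subsection $n$ is large, and constants may also depend on $\lambda$ and $\nu$. Let $B$ be a standard Brownian motion in $\mathbb R^n$, and consider the diffusion with generator $\mathcal A$,
$$y_i(u)=B_i(u)-\kappa\int_0^uw_i(y(r))\,dr.\tag{13}$$

We use two facts about it repeatedly. First, $y_i(u)\le B_i(u)$, and $y_i(u)\ge B_i(u)-\kappa$ for all but at most $u$ indices, because the integrals in (13) sum to $u$. Second, the Jacobian of the drift, $-\kappa(\operatorname{diag}w-ww^\top)$, has nonnegative off-diagonal entries and zero row sums. The linearization of (13) is therefore propagated by stochastic matrices.

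**Proposition 4.** *For every $\nu$, $\ |\mathbb EF_\nu(y^t)-\mathbb EF_\nu(y(\tau))|\le C\sigma L^{7/2}$.*

*Proof.* Let $F^u(x)$ be the mean of $F_\nu$ at time $u$ for the diffusion started at $x$. This function is smooth and invariant under adding a constant to all coordinates.

Differentiate the path with respect to $x$. The first derivatives form a stochastic matrix. The second and third derivatives solve the linearized equation with forcing terms built from lower derivatives. Measure each array by its largest absolute row sum, such as $\max_i\sum_{j,l}|\partial_j\partial_ly_i|$. Stochastic matrices do not increase this norm. By the monomial bound, the forcing at second order has norm at most $C$, so the second derivatives have norm at most $Cu$. The forcing at third order then has norm at most $C(1+u)$, and the third derivatives have norm at most $C(1+u)^2$.

The monomial bound and $F_\nu\le1$ give $\|F_\nu\|\le C$. By the chain rule, $\|F^u\|\le CL^2$ for $u\le\tau$.

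It follows that $\mathcal AF^u$ is $CL^2$-Lipschitz in the maximum norm. In time at most $h$, the expected displacement of the diffusion in that norm is $O(\sqrt{hL})$. Dynkin's formula gives
$$F^{u+h}=F^u+h\mathcal AF^u+O(\sigma hL^{5/2}).$$
Together with Proposition 3, this shows that $\mathbb EF^{\tau-jh}(y^j)$ changes by $O(\sigma hL^{5/2})$ when $j$ increases by one. Sum over the $t=O(L/h)$ periods. □

For the next two propositions, assume $\lambda>1$ and put $\alpha=\lambda^{-1/2}$ and $\mu_u=\sqrt{2Lu}$. Write $S=-\sum_iw_i\log w_i$ for the entropy of wealth.

**Proposition 5.** *Uniformly for $u\in[\tau-\sqrt L,\tau]$,*
$$\mathbb E\,S(y(u))^2\le C(\log L)^2,\qquad \mathbb E\sum_iw_i(y(u))\,|y_i(u)-\mu_u|\le C\log L,$$
$$\log\mathbb E\,Z(B(u))^{-\theta}\le-\theta\mu_u+C\log L .$$

*Proof.* On this interval $\mu_u/u\to\alpha$. By the Gaussian tail estimate, for a large constant $C_1$ the number of indices with $B_i(u)\ge\mu_u-C_1\log L$ is binomial with mean at least $L^3$. By Chernoff's bound, this number exceeds $u$ except with probability at most $e^{-L^2}$. Outside that exceptional event, the first fact above shows that $y^*=\max_iy_i(u)$ satisfies
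$$y^*\ge\mu_u-C_1\log L-\kappa.\tag{14}$$
Every fixed exponential moment of $\max_i|B_i(u)|+\kappa u$ is $e^{O(L)}$. By Cauchy–Schwarz, the exceptional event contributes at most $e^{-L^2/3}$ to each of the three expectations. The third claim now follows from $Z(B(u))\ge e^{y^*}$.

Let $\Xi=\alpha^{-1}\log\sum_ie^{\alpha B_i(u)}-\mu_u$. Then
$$\log\mathbb Ee^{\alpha\Xi}=L+\tfrac12\alpha^2u-\alpha\mu_u=\big(\sqrt L-\alpha\sqrt{u/2}\big)^2=O(1),$$
so $\mathbb E\,\Xi_+^2\le C$. Jensen's inequality gives
$$(1-\alpha)S\le\log\sum_iw_i^\alpha\le\alpha(\Xi+\mu_u-y^*).$$
With (14), this proves the first claim. The second follows from (14), the bound $y^*-\mu_u\le\Xi$, and the inequality $\sum_iw_i(y^*-y_i)\le S$. □

The main step is to show that the density of $y(\tau)$ behaves locally like a Gaussian density multiplied by $Z^{-\theta}$. Let $\psi_u$ and $\varphi_u$ be the densities of $y(u)$ and $B(u)$. They are smooth and positive for $u>0$, since the drift and its derivatives are bounded. Define $\rho_u$, $R_u$, and $I(u)$ by
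$$\psi_u=\varphi_u\,(Z/n)^{-\theta}\rho_u,\qquad R_u=\nabla\log\rho_u,\qquad I(u)=\mathbb E|R_u(y(u))|^2 .$$

**Proposition 6.** *$I(\tau)\to0$ as $n\to\infty$.*

*Proof.* We compare forward and backward path laws, in the manner of Jarzynski (1997) and Crooks (1999). We then express relative entropy as the energy of a drift, as in Föllmer (1985).

Let $f(y)=w(y)\cdot y$. Then $\partial_if=w_i(1+\log w_i+S)$, so
$$|\nabla f|\le1+2S\le1+2L.\tag{15}$$

*Step 1: a formula for $\rho_u$.* Put $\Gamma=\frac12\int_0^u(\kappa(1-H)-\kappa^2H)\,dr$. By Girsanov's theorem and Itô's formula for $\log Z$, the law of (13) on $[0,u]$ has density
$$(Z(y(u))/n)^{-\kappa}e^{\Gamma}$$
with respect to Wiener measure.

A Brownian bridge from $0$ to $x$ on $[0,u]$, read backward from $x$, has drift $-y/r$ at time $r$. Let $Q_{u,x}$ be the law obtained by adding $-\kappa w(y)$ to this backward drift. The same computation, run backward, shows that $Q_{u,x}$ has density
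$$(Z(x)/n)^{\kappa}\exp\Big(\Gamma-\kappa\int_0^u\frac{f(y(r))}r\,dr\Big)$$
with respect to the bridge. The integral converges at zero because $|f(y)|\le|y|$. Dividing the two densities gives
$$\rho_u(x)=\mathbb E_{Q_{u,x}}\exp\Big(\kappa\int_0^u\frac{f(y(r))}r\,dr\Big).\tag{16}$$

By the Markov property of the backward process,
$$\Lambda_r=\rho_r(y(r))\exp\Big(\kappa\int_r^u\frac{f(y(r'))}{r'}\,dr'\Big)$$
is a $Q_{u,x}$-martingale as $r$ decreases from $u$. It is closed by the exponential in (16), which we call $\Lambda_0$. Moreover, $\Lambda_r/\rho_u(x)$ is the density with respect to $Q_{u,x}$, on $[r,u]$, of the law of (13) given $y(u)=x$.

*Step 2: $I$ grows slowly.* The backward drift is minus the gradient of $|y|^2/(2r)+\kappa\log Z(y)$, and $\log Z$ is convex. Two backward paths started at $x$ and $x'$ with the same noise are therefore within $(r/u)|x-x'|$ of each other at time $r$. By (15) and (16), $|R_u|\le\kappa(1+2L)$ everywhere, for every $u>0$.

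Under this coupling, $\log\Lambda_r$ is a Lipschitz function of $x$ with a deterministic constant. We may thus differentiate $\rho_u(x)=\mathbb E_{Q_{u,x}}\Lambda_r$ under the expectation. The backward flow is a contraction, so
$$|R_u(x)|\le\mathbb E\Big[\,|R_r(y(r))|+\kappa\int_r^u\frac{|\nabla f(y(r'))|}{r'}\,dr'\ \Big|\ y(u)=x\Big].$$
Take $u=\tau$ and take $L^2$ norms. By (15) and Proposition 5,
$$\sqrt{I(\tau)}\le\sqrt{I(r)}+\frac{C\log L}{\sqrt L}\qquad\text{for }r\in[\tau-\sqrt L,\tau].\tag{17}$$

*Step 3: $I$ has a small integral.* Keep $u=\tau$. By Itô's formula, $\Lambda_r/\Lambda_\tau$ is the stochastic exponential of the integral of $R$ against the Brownian motion that drives $Q_{\tau,x}$. Since $R$ is bounded, Girsanov's theorem gives, under the law of (13),
$$\frac12\int_0^\tau I(r)\,dr=\mathbb E\log\frac{\Lambda_0}{\Lambda_\tau}=\kappa\int_0^\tau\frac{\mathbb Ef(y(r))}r\,dr-\mathbb E\log\rho_\tau(y(\tau)).\tag{18}$$
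We bound the two terms on the right. By Jensen's inequality and Proposition 5,
$$-\mathbb E\log\rho_\tau(y(\tau))\le\log\int\frac{\psi_\tau}{\rho_\tau}=\log\mathbb E\,(Z(B(\tau))/n)^{-\theta}\le-\theta(\mu_\tau-L)+C\log L.\tag{19}$$

For the other term, note that $f(y(r))\le w(y(r))\cdot B(r)$. The mean of the right side is at most $\mathbb E\max_iB_i(r)\le\sqrt{2Lr}$.

This mean is also at most $r$. To see this, add a drift $\epsilon$ to $B_i$, and let $\zeta$ be the derivative of $y(r)$ in $\epsilon$ at zero. It solves the linearized equation with forcing $e_i$, so its entries lie in $[0,r]$. The Cameron–Martin formula gives
$$\mathbb E[w_iB_i(r)]=\mathbb E[w_i(\zeta_i-w\cdot\zeta)]\le r\,\mathbb E[w_i],$$
and we sum over $i$.

Since $\tau>2L$, these two bounds give
$$\kappa\int_0^\tau\frac{\mathbb Ef(y(r))}r\,dr\le\kappa\int_0^\tau\min\big\{1,\sqrt{2L/r}\big\}\,dr=\theta(\mu_\tau-L).$$
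This cancels the leading term of (19). Hence (18) yields $\int_0^\tau I(r)\,dr\le C\log L$.

Some $r\in[\tau-\sqrt L,\tau]$ therefore has $I(r)\le C\log L/\sqrt L$, and (17) completes the proof. □

We can now identify the distribution of wealth.

**Theorem 4.** *Let the traders be identical, with no redistribution. Let $n\to\infty$ with $\sigma(\log n)^4\to0$, and let $t=\lfloor\lambda T\rfloor$ for a fixed $\lambda>0$.*

1. *If $\lambda<1$, then $\max_iw_i^t\to0$ in probability and $\mathbb E[m^{t+1}]\to0$.*
2. *If $\lambda>1$, the decreasing rearrangement of $w^t$, padded with zeros, converges in distribution in $\ell^1$ to $\mathrm{PD}(\lambda^{-1/2},\,2\eta-2)$. Moreover,*
$$\mathbb E[m^{t+1}]\to\frac{1-\lambda^{-1/2}}{2\eta-1}.$$

*Proof.* Let $\Pi_n(\nu)=\mathbb EF_\nu(y(\tau))$. By Proposition 4, it suffices to find the limits of these moments. Since $H=F_{(2)}$, equation (1) gives $\mathbb E[m^{t+1}]=\Pi_n(2)+o(1)$.

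Suppose $\lambda<1$. With probability tending to one, at least $n^{1-\lambda-o(1)}$ indices have $B_i(\tau)\ge\tau$. All but at most $\tau$ of them have $y_i(\tau)\ge\tau-\kappa$, so $Z(y(\tau))\ge n^{1+\lambda-o(1)}$. With probability tending to one we also have $\max_iB_i(\tau)\le(2\sqrt\lambda+o(1))L$. Hence
$$\max_iw_i(y(\tau))\le n^{-(1-\sqrt\lambda)^2+o(1)}.$$
Thus $\Pi_n(2)\to0$. Since $\max_iw_i\le\sqrt H$, part 1 follows.

Suppose $\lambda>1$. Let $F=w_{i_1}^{\nu_1}\cdots w_{i_j}^{\nu_j}$, with distinct indices. Then $\partial_{i_1}F=F(\nu_1-Nw_{i_1})$, while
$$-\partial_i\log\psi_\tau=y_i/\tau+\theta w_i-(R_\tau)_i .$$
The function $F$ and its gradient are bounded, and $\nabla\psi_\tau$ is integrable. Integration by parts therefore gives, at time $\tau$,
$$\mathbb E\big[F(\nu_1-Nw_{i_1})\big]=\mathbb E\big[F\big(y_{i_1}/\tau+\theta w_{i_1}-(R_\tau)_{i_1}\big)\big].$$
Sum over all distinct indices. For fixed $i_1$, the sum of $F$ over the other indices is at most $w_{i_1}$. Hence
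$$\big|(\nu_1-\alpha)\Pi_n(\nu)-(N+\theta)\Pi_n(\nu+e_1)\big|\le\mathbb E\sum_iw_i\Big|\frac{y_i}\tau-\alpha\Big|+\sqrt{I(\tau)} .$$
The right side tends to zero by Propositions 5 and 6, because $\mu_\tau/\tau\to\alpha$. By symmetry, $\Pi_n$ satisfies the first recursion in (12) up to $o(1)$, for every $l$.

Since wealth sums to 1, we also have the identity $F_\nu=\sum_lF_{\nu+e_l}+F_{(\nu,1)}$. This gives the second recursion in (12) up to $o(1)$. As $\Pi_n(1)=1$, induction on $N$ shows that $\Pi_n(\nu)\to\Pi(\nu)$ for every $\nu$. In particular, $\Pi_n(2)\to(1-\alpha)/(1+\theta)$, which is the stated error. □

## Discussion

For identical traders with small independent errors, the size of the crowd and the caution of its members play different roles. Size sets how long the price stays accurate, and does so only logarithmically. Caution sets the accuracy that remains in the long run. The price has to stay wrong enough for poorer traders to recover the cost of acting on their own noise. This resembles the argument of Grossman and Stiglitz (1980), although information here is free and the balance is enforced by the movement of wealth.

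The results also bear on market design. Among equally skilled traders, differences in wealth record only luck, so a small redistribution improves the forecast. When skills differ, redistribution also weakens useful selection. Finding the best rate in that case is a natural next problem.

Our traders follow fixed strategies and draw no Bayesian inference from the price. Apart from Proposition 2, the results assume small noise, and we have not treated correlated errors or $\eta<1$. We also do not know whether Theorem 4 holds without a relation between $n$ and $\sigma$, as Theorem 2 does.
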